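# How many boxes are needed to represent all global minimizers? Sharp exponents in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified αBB method of Eichfelder, Gerlach and Sumi computes ε-minimal points that come within distance δ of every global minimizer on a box in $\mathbb{R}^n$. It can take $2^n-1$ iterations when the minimizer is unique. We determine how far the number of subproblems can be reduced, counting only calls of a solver that minimizes the objective on one box. Suppose that $N$ balls of radius $\delta/\kappa$ cover the ε-minimal points. For large $n$ and $\kappa$, and up to factors polynomial in $n$ and $N$, the optimal worst-case number of calls is $\exp((8\pm\eta)\,n\ln\kappa/\kappa^2)$ for subdivision methods that refine boxes containing minimizers to width δ. It is $\exp((2\pm\eta)\,n/\kappa^2)$ for arbitrary deterministic methods that access the objective only through the solver. Here $\eta>0$ is arbitrary, and the polynomials and size thresholds depend on it. Polynomially many calls therefore suffice exactly when $\kappa=\Omega(\sqrt n)$ and $\kappa=\Omega(\sqrt{n/\ln n})$, respectively. The first threshold already occurs in inverse kinematics.

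**Key Words:** Global optimization, optimal solution set, αBB method, output-sensitive complexity, lower bounds

**Mathematics subject classifications:** 90C26, 90C60, 68Q25

## 1 Introduction

A designer who has to choose among optimal configurations needs an overview of all of them. Eichfelder, Gerlach and Sumi [9] formalize this by the notion of an $(\varepsilon,\delta)$-minimal set. They compute such a set by a modification of the αBB method [1]. As in Hansen's interval method [10], boxes are subdivided until they are discarded or small. The iteration bound in [9] is exponential in the dimension $n$, and the deterioration with $n$ is pointed out in Remark 2.8 and Example 4.1 of that paper.

Two causes of this growth are evident. Minimizing a non-convex function on a single box can be expensive, and the solution set can be large. We ask what remains when both are accounted for. We charge one unit for minimizing the objective on a box. We compare the total cost with the number $N$ of Euclidean balls of radius $r=\delta/\kappa$ needed to cover the ε-minimal points. The ratio $\kappa$ measures how much resolution a method may give away.

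The answer is shown in the table, for any fixed $\eta\in(0,1)$ and sufficiently large $n$ and $\kappa$. The upper bounds omit a factor polynomial in $n$ and $N$. The lower bounds hold for instances with bounded $N$, even if every subproblem is solved exactly.

| methods | upper bound | lower bound |
|---|---|---|
| subdivision down to width δ, any branching rule | $e^{(8+\eta)n\ln\kappa/\kappa^2}$ | $e^{(8-\eta)n\ln\kappa/\kappa^2}$ |
| deterministic, arbitrary (overlapping) boxes | $e^{(2+\eta)n/\kappa^2}$ | $\frac12e^{(2-\eta)n/\kappa^2}$ |

For $\kappa=\sqrt n$, suitable branching thus needs polynomially many subproblems, whereas the method of [9] can need $2^n-1$. For $\kappa=\sqrt{n/\ln n}$, no branching rule is polynomial in the worst case, but a method with overlapping boxes is.

Box counts near an isolated minimizer have been studied as the cluster problem [7, 14]. There the extra boxes come from the error of the lower bounds, while the effect studied here persists for exact bounds.

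The closest results come from computational geometry. Covers of an unknown set are computed from nearest-neighbor queries in [11], with dimension-dependent constants. They are computed from counting queries on product sets in [6], where the proved loss in the radius, specialized to boxes, is $2^{O(\log^2n)}$. For a single convex body given by an oracle, the factor $\sqrt{n/\ln n}$ is known from the approximation of the circumradius [5]. We attain this factor for non-convex solution sets with any number of clusters.

Indyk's near-neighbor trees [13] lose a factor $O(\log\log n)$ in the maximum norm, which corresponds to $O(\sqrt n\log\log n)$ in the Euclidean norm. See [2] for lower bounds on such trees. From [13] we borrow the idea that a coordinate either admits a good cut or is concentrated around its median. We combine it with exponential weights that record Euclidean distances. The constant 2 comes from a randomized cutting rule and from an explicit pair of distributions showing that this rule is optimal.

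Section 2 contains the model and three lemmas. In Section 3 we formulate the method, prove the upper and lower bounds, and compare them with the modified αBB method. Section 4 treats robotic arms, and Section 5 lists open questions.

## 2 Preliminaries

All norms and distances are Euclidean, and $t_+:=\max\{t,0\}$. The width of a box $X=[l,u]\subset\mathbb{R}^n$ is $\omega(X):=\|u-l\|$. We consider

$$f^\star:=\min_{x\in X^0}f(x),$$

where $X^0$ is a box with nonempty interior and $f\in C^2(\mathbb{R}^n,\mathbb{R})$. Let $\varepsilon,\delta>0$. A point $x\in X^0$ is *ε-minimal* if $f(x)\le f^\star+\varepsilon$. Following [9], a finite set $A$ of ε-minimal points is an *$(\varepsilon,\delta)$-minimal set* if every global minimizer has distance at most δ from $A$.

For $r>0$, let $N_r$ be the least number of closed balls of radius $r$ that cover the ε-minimal points, and put $\kappa:=\delta/r$.

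**Definition 2.1.**

(a) A *solver* returns, for a box $X\subset X^0$, a point $x(X)\in X$ and a number $\mathrm{lb}(X)$ with
$$f(x(X))-\tfrac\varepsilon2\le \mathrm{lb}(X)\le\min_Xf.$$
It is *exact* if always $\mathrm{lb}(X)=f(x(X))$.

(b) A *box method* is a deterministic algorithm that receives $X^0,\varepsilon,\delta,r$ and accesses $f$ only by calling a solver. For every $f\in C^2$ and every solver, it must return an $(\varepsilon,\delta)$-minimal set after finitely many calls. Only the calls are counted.

(c) A *subdivision* arises from $\{X^0\}$ by finitely many cuts, each of which divides one box $[l,u]$ along a hyperplane $x_i=t$ with $l_i<t<u_i$. It is *δ-resolving* if each of its boxes that contains a global minimizer has width at most δ.

(d) A *subdivision method* is a box method whose calls always include all boxes of some δ-resolving subdivision.

The classical αBB method with tolerance $\varepsilon/2$ is a solver. For convex $f$, a call is one convex subproblem. If the modified αBB method stops after $k$ iterations, it has produced a δ-resolving subdivision with $k+1$ boxes; see lines 8, 12 and 21 of [9, Algorithm 1]. Lower bounds for such subdivisions therefore apply to that method with any underestimator and any axis-parallel branching rule.

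We next introduce the weights. Fix $0<\beta<1/1600$. For a real random variable $a$ with finitely many values, define

$$p^+(t):=\left(\mathbb{E}\,e^{-\beta(t-a)_+^2}\right)^{1/\beta},\qquad p^-(t):=\left(\mathbb{E}\,e^{-\beta(a-t)_+^2}\right)^{1/\beta}.$$

The function $p^+$ is continuous, equals 1 up to $\min a$, and then decreases strictly to 0. The function $p^-$ behaves symmetrically. We call $t$ a *separator* of $a$ if $p^+(t)+p^-(t)\le1$. A separator lies strictly between $\min a$ and $\max a$.

Let $Q\subset\mathbb{R}^n$ be finite and nonempty, and let $\rho>0$. A box $X$ is *live* if $\operatorname{dist}(Q,X)\le\rho$. The empty set is not live. Put

$$V(X):=\Bigg(\sum_{q\in Q:\ \operatorname{dist}(q,X)\le\rho}e^{-\beta\operatorname{dist}(q,X)^2}\Bigg)^{1/\beta}.$$

Then $V$ is monotone under inclusion, and

$$e^{-\rho^2}\le V(X)\le|Q|^{1/\beta}\quad\text{for live }X.\tag{1}$$

For live $X$, choose $q$ with probability proportional to its term in this sum, and let $a=(a_1,\dots,a_n)$ be the projection of $q$ onto $X$. We write $p_i^\pm$ for the functions belonging to $a_i$.

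**Lemma 2.2.** *Let $X$ be live and $X^\pm:=\{x\in X\mid \pm(x_i-t)\ge0\}$. Then $V(X^\pm)\le p_i^\pm(t)V(X)$. Every subbox of $X$ containing a value of $a$ is live. In particular, $X^+$ and $X^-$ are live if $t$ is a separator of $a_i$.*

*Proof.* If $a$ is the projection of $q$ and $x\in X^+$, then
$$\|x-q\|^2\ge\|a-q\|^2+\|x-a\|^2\ge\operatorname{dist}(q,X)^2+(t-a_i)_+^2.$$
Summing the corresponding weights gives the bound for $X^+$, and $X^-$ is symmetric. The other assertions follow from $\|a-q\|\le\rho$. □

**Lemma 2.3.** *Let the real random variable $a$ have finitely many values and no separator. Let $m$ be a median of $a$ and $\sigma:=40\sqrt\beta$.*

*(i) For $t\ge21/\sigma$ we have $p^\pm(m\pm t)\le2^{1/\beta}e^{-(1-\sigma)^2t^2}$.*

*(ii) There is an absolute constant $C_0$ such that, for all $t\in\mathbb{R}$ and $y:=-\ln p^\pm(t)$,*
$$\mathbb{E}\,(\pm(t-a))_+^2\le y+C_0\beta e^{y/2}.$$

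*Proof.* We may assume $m=0$ and treat the upper sign. We first show

$$\max\{\mathbb{P}(a>t),\,p^+(t)\}\le e^{-t^2/1600}\quad\text{for }t\ge21.\tag{2}$$

Put $b_k:=(3/4)^{2^k}$, $s_k:=3\cdot2^{k/2}$, $t_0:=0$ and $t_{k+1}:=t_k+2s_k$. Then $e^{-s_k^2/2}\le b_k/7<1/3$ and $t_{k+1}\le21\cdot2^{k/2}$.

We claim that $\mathbb{P}(a>t_k)\le\frac23b_k$. This holds for $k=0$. Assume it for $k$, and put $\tau:=t_k+s_k$ and $w:=\mathbb{P}(a>t_{k+1})\le\frac12$. By the power mean inequality, replacing β by $\frac12$ can only increase $p^\pm$. Hence

$$p^+(\tau)\le\left(\tfrac23b_k+\tfrac17b_k\right)^2\le\tfrac23b_{k+1},\qquad p^-(\tau)\le\left(1-\tfrac23w\right)^2\le1-w.$$

Since τ is not a separator, $w<p^+(\tau)\le\frac23b_{k+1}$. This proves the claim. If $21\cdot2^{k/2}\le t<21\cdot2^{(k+1)/2}$, both quantities in (2) are at most $b_{k+1}\le(3/4)^{t^2/441}\le e^{-t^2/1600}$. So (2) holds.

(i) By (2),
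$$p^+(t)^\beta\le\mathbb{P}(a>\sigma t)+e^{-\beta(1-\sigma)^2t^2}\le e^{-\beta t^2}+e^{-\beta(1-\sigma)^2t^2}\le 2e^{-\beta(1-\sigma)^2t^2}.$$

(ii) By (2) and its mirror image, $\mathbb{E}a^4$ is bounded by an absolute constant. Moreover, (2) gives $t_+^4\le21^4+1600^2y^2$. Thus $U:=(t-a)_+^2$ satisfies
$$\mathbb{E}U^2\le8(t_+^4+\mathbb{E}a^4)\le2C_0e^{y/2}$$
for an absolute constant $C_0$. Finally,
$$y=-\tfrac1\beta\ln\mathbb{E}e^{-\beta U}\ge\tfrac1\beta\left(1-\mathbb{E}e^{-\beta U}\right)\ge\mathbb{E}U-\tfrac\beta2\mathbb{E}U^2.\qquad\square$$

The centers of the $N_r$ covering balls are unknown to the method. We replace them by means of a few points, in the spirit of core-sets for enclosing balls [3].

**Lemma 2.4.** *For every $\zeta>0$ there is an integer $K=K(\zeta)$ such that no ball of radius $r$ contains points $x^1,\dots,x^K$ with*
$$\|x^{k+1}-\bar x^k\|>(1+\zeta)r\quad\text{for all }1\le k<K,\qquad\text{where }\bar x^k:=\tfrac1k(x^1+\dots+x^k).$$

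*Proof.* The mean minimizes the sum of squared distances. Together with the updating formula for the variance, this gives
$$Kr^2\ge\sum_{k=1}^K\|x^k-\bar x^K\|^2=\sum_{k=1}^{K-1}\frac k{k+1}\|x^{k+1}-\bar x^k\|^2\ge(1+\zeta)^2r^2(K-1-\ln K).$$
This is impossible for large $K$. □

## 3 Optimal box methods

Our method has a subdivision variant (S) and a variant with overlapping boxes (O). Both search the boxes that are far from the points found so far, and start again when they find a new point. Neither needs to know $N_r$.

**Algorithm 1**

INPUT: $X^0,\varepsilon,\delta,r$, a solver, and a parameter $\zeta\in(0,1)$
OUTPUT: an $(\varepsilon,\delta)$-minimal set $A$

1. Call the solver on $X^0$. Set $A:=\{x(X^0)\}$, $v:=f(x(X^0))$ and $\rho:=(1+\zeta)r$.
2. Let $Q$ consist of the means of all nonempty subsets of $A$ with at most $K(\zeta)$ elements and diameter at most $2r$.
3. (S) Form the subdivision of Lemma 3.1, and let $\mathcal F$ consist of its boxes that are not live.
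   (O) Let $\mathcal F$ be a family as in Lemma 3.2 with $R:=\delta-2r$.
4. Call the solver on the boxes $X\in\mathcal F$. As soon as $\mathrm{lb}(X)\le v$, add $x(X)$ to $A$ and go to step 2.
5. (S only) Call the solver on each live box $X$ of the subdivision, and add $x(X)$ to $A$ if $\mathrm{lb}(X)\le v$.

### 3.1 Correctness and number of calls

The two constructions in step 3 are geometric and need no calls.

**Lemma 3.1.** *For every $\zeta\in(0,1)$ there is a constant $C_1$ with the following property. If $Q$ is finite and nonempty and $\mu:=\delta/\rho\ge C_1$, then $X^0$ has a subdivision with at most*
$$5n\,|Q|^{C_1}\exp\left((8+\zeta)\frac{n\ln\mu}{\mu^2}\right)$$
*boxes in which every live box has width at most δ.*

*Proof.* Choose β so small that $8/(1-\sigma)^2\le8+\zeta/2$. Put
$$\gamma:=\mu^{-2},\qquad t:=\frac{\sqrt{2\ln\mu+\beta^{-1}\ln2}}{1-\sigma}.$$
For large μ we have $\gamma\le\frac14$ and $t\ge21/\sigma$, and the bound in Lemma 2.3(i) equals γ. The assertion is invariant under scaling, so we may assume $\delta=2t\sqrt n$.

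Let $\lambda(X)$ be the number of coordinates in which $X$ is longer than $2t$. As long as some live box $X$ has such a coordinate $i$, we perform the following step.

- If $a_i$ has a separator, cut $X$ there. Both parts are live.
- Otherwise, take a median $m$ that is a value of $a_i$, and cut $X$ at $m-t$ and $m+t$. A cut that does not meet the interior of $X$ is omitted. The middle part is live and has a smaller value of λ.

Consider $\Psi(X):=V(X)(1-2\gamma)^{-\lambda(X)}$. In the first case, the values of Ψ on the parts sum to at most $\Psi(X)$ by Lemma 2.2. In the second case, the middle part contributes at most $(1-2\gamma)\Psi(X)$. Each outer part contributes at most $\gamma\Psi(X)$ by Lemmas 2.2 and 2.3(i). So the sum of Ψ over all boxes never increases. By (1), the number of live boxes never exceeds
$$H:=|Q|^{1/\beta}e^{\rho^2}(1-2\gamma)^{-n}.$$

Each step increases the sum of $n+1-\lambda(X)$ over the live boxes by at least one. Hence there are at most $(n+1)H$ steps, and at most $1+2(n+1)H\le5nH$ boxes at the end. Every live box then has width at most $2t\sqrt n=\delta$. Finally, for large μ,
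$$\rho^2-n\ln(1-2\gamma)\le\frac{4nt^2+4n}{\mu^2}\le(8+\zeta)\frac{n\ln\mu}{\mu^2}.\qquad\square$$

**Lemma 3.2.** *For every $\zeta\in(0,1)$ there is a constant $C_2$ with the following property. If $Q$ is finite and nonempty and $0<\rho<R$, then $Z:=\{z\in X^0\mid\operatorname{dist}(z,Q)\ge R\}$ can be covered by at most*
$$C_2\,n^4|Q|^{C_2}\exp\left((2+\zeta)\frac{n\rho^2}{(R-\rho)^2}\right)$$
*subboxes of $X^0$, none of which is live.*

*Proof.* Choose β so small that $\theta:=C_0\beta\le\frac12$ and $2(1+\theta)(1+2\theta)\le2+\zeta$. After scaling,
$$(R-\rho)^2=2n(1+2\theta).\tag{3}$$
Let $G_0$ have the density $(e^{-y}+\frac\theta2e^{-y/2})/(1+\theta)$ on $(0,\infty)$. For $y\ge0$,
$$\varphi(y):=\mathbb{E}\left[e^{G_0}\mathbf 1_{G_0\le y}\right]=\frac{y+\theta e^{y/2}-\theta}{1+\theta}.$$
Put $L:=2\ln(5n/\theta)$, so that $\varphi(L)\ge2n$, and let $G:=\min\{G_0,L\}$.

*A random box.* Start with $X=X^0$. While $X$ is live, replace it by $\{x\in X\mid\pm(x_i-\tau)\ge0\}$, where $i$, τ and the sign are chosen as follows.

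(a) If some $a_i$ has a separator, take the first such $i$ and its least separator τ. Choose the sign with probability proportional to $p_i^\pm(\tau)$.

(b) Otherwise, choose one of the $2n$ pairs $(i,\pm)$ uniformly, draw an independent copy of $G$, and define τ by $p_i^\pm(\tau)=e^{-G}$.

We call $p_i^\pm(\tau)$ the *factor* of the step. Let $X_k$ be the box after $k$ steps and $\pi_k$ the product of the first $k$ factors. Both are kept constant once the process has stopped. With $H:=|Q|^{1/\beta}e^{\rho^2}$, Lemma 2.2 and (1) give
$$\pi_k\ge1/H\quad\text{whenever }X_k\text{ is live}.\tag{4}$$

In a step of type (a) both parts are live. Both possible factors are therefore at least $1/H$, and hence at most $1-1/H$. The factors of type (b) are independent copies of $e^{-G}<1$. By (4), the process stops almost surely. Its last step, if there is one, has type (b). Consequently $\pi_k\ge e^{-L}/H$ for all $k$.

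*The probability of covering a point.* Fix $z\in Z$. We show that $Y_k:=\mathbf 1_{z\in X_k}/\pi_k$ is a submartingale. It suffices to consider a live box $X_k$ containing $z$.

In case (a), $z$ belongs to at least one of the two parts. The conditional expectation of $Y_{k+1}/Y_k$ is therefore at least $1/(p_i^+(\tau)+p_i^-(\tau))\ge1$.

In case (b), put $y_i^\pm:=-\ln p_i^\pm(z_i)$. Given the pair $(i,\pm)$, the point $z$ remains in the box exactly if $G\le y_i^\pm$. So the conditional expectation of $Y_{k+1}/Y_k$ is at least
$$\frac1{2n}\sum_{i,\pm}\varphi\left(\min\{y_i^\pm,L\}\right).$$
If some $y_i^\pm\ge L$, this is at least 1. Otherwise Lemma 2.3(ii) bounds it from below by
$$\frac{\mathbb{E}\|z-a\|^2-2n\theta}{2n(1+\theta)}.$$
Every value of $a$ is within ρ of $Q$, so $\|z-a\|\ge R-\rho$. By (3), the last expression is at least 1.

Since $Y_0=1$ and $Y_k\le M\mathbf 1_{z\in X_k}$ with $M:=He^L$, the final box contains $z$ with probability at least $1/M$.

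*Covering all points.* Identify a box $[l,u]$ with the point $(l,-u)\in\mathbb{R}^{2n}$. The box contains $z$ exactly if $(l,-u)\le(z,-z)$. Represent the empty set by a point that satisfies this for no $z\in X^0$. The translates of an orthant in $\mathbb{R}^{2n}$ have VC-dimension $2n$.

We use the ε-net theorem [12, 4]. For such a class of VC-dimension $d$ and for $M\ge2$, an independent sample of size $O(dM\ln M)$ meets, with probability at least $\frac12$, every member of the class that has measure at least $1/M$. Thus $O(nM\ln M)$ final boxes cover $Z$. Up to a constant depending on θ, this number is at most
$$nM^{1+\theta}\le n\,(5n/\theta)^3\,|Q|^{2/\beta}e^{(1+\theta)\rho^2}.$$
By (3), $(1+\theta)\rho^2\le(2+\zeta)n\rho^2/(R-\rho)^2$. □

We fix one such family for each input of Lemma 3.2, so that variant (O) is deterministic. The two lemmas now yield the upper bounds.

**Theorem 3.3.** *For every $\eta\in(0,1)$ there are ζ and $C$ such that the following holds for all $n$, $X^0$, $f$, ε and all $\kappa\ge C$.*

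*(i) Variant (S) is a subdivision method and makes at most $C\,n\,N_r^C\exp\left((8+\eta)\,n\ln\kappa/\kappa^2\right)$ calls.*

*(ii) Variant (O) is a box method and makes at most $C\,n^4N_r^C\exp\left((2+\eta)\,n/\kappa^2\right)$ calls. Its output has at most $CN_r$ points.*

*Proof.* We have $f^\star\le v\le f^\star+\varepsilon/2$. If $\mathrm{lb}(X)\le v$, then $f(x(X))\le f^\star+\varepsilon$. So all points of $A$ are ε-minimal.

Suppose that a ball of radius $r$ contains $K$ points that entered $A$ in steps 1 and 4. List them in order of insertion. When $x^{k+1}$ was inserted, $\bar x^k$ belonged to $Q$, and $x^{k+1}$ lay in a box that was not live. This contradicts Lemma 2.4. Hence $|A|<KN_r$ before step 5. Step 3 is therefore executed fewer than $KN_r$ times, always with $|Q|\le(KN_r)^K$.

A box containing a global minimizer satisfies $\mathrm{lb}(X)\le f^\star\le v$. So no box of the last family $\mathcal F$ contains one. In variant (S), the last subdivision is thus δ-resolving, and step 5 supplies a point within δ of each minimizer. In variant (O), each minimizer is within $\delta-2r$ of $Q$, and each point of $Q$ is within $2r$ of $A$. In both cases $A$ is an $(\varepsilon,\delta)$-minimal set.

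The exponents supplied by Lemmas 3.1 and 3.2 are at most
$$(8+\zeta)(1+\zeta)^2\frac{n\ln\kappa}{\kappa^2}\qquad\text{and}\qquad(2+\zeta)(1+\zeta)^2\frac n{(\kappa-3-\zeta)^2}.$$
The claims follow by choosing first ζ small and then $C$ large. □

### 3.2 Lower bounds

The first lemma finds a large box near the origin in every small subdivision.

**Lemma 3.4.** *Let $I$ be a nondegenerate closed interval with $0\in I$ and $I^n\subset X^0$, and let $1\le k\le h\le n$. Every subdivision with fewer than $\binom hk$ boxes has a box containing a set $J=J_1\times\dots\times J_n$ of the following form. More than $n-h$ factors equal $I$. The other factors are single points of $I$, and at most $k-1$ of these points are nonzero.*

*Proof.* For each $k$-element set $T\subset\{1,\dots,h\}$ we follow a path in the tree of cuts. We maintain a product set $J$ inside the current box, starting with $J=I^n$.

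If one of the two parts contains $J$, we enter it, breaking ties by a fixed rule. Otherwise we call the cut *critical*. It then has the form $x_i=\tau$, where $J_i=I$ and τ is interior to $I$. By a fixed rule, designate a part whose $i$-th edge contains 0. At the $j$-th critical cut of the path we proceed as follows.

- If $j\notin T$, enter the designated part and set $J_i:=\{0\}$.
- If $j\in T$, enter the other part and set $J_i:=\{\tau\}$.

Suppose that, for every $T$, the path has at least $\max T$ critical cuts. Then the paths of two different sets separate at the least element of their symmetric difference. This gives $\binom hk$ different boxes, a contradiction. So for some $T$ the path has fewer than $\max T\le h$ critical cuts. It uses the second alternative at most $k-1$ times, and its final set $J$ has the required form. □

The second lemma provides distributions for which the squared distance to a half-line is exactly balanced by the probability of that half-line.

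**Lemma 3.5.** *There are symmetric real random variables $a$ and ξ with continuous distribution functions such that, for all $t\in\mathbb{R}$,*
$$\mathbb{E}(t-a)_+^2=-\ln\mathbb{P}(\xi\ge t),\qquad\mathbb{E}(a-t)_+^2=-\ln\mathbb{P}(\xi\le t).\tag{5}$$
*They satisfy $\mathbb{E}a^2=2\ln2$ and $\mathbb{E}a^2+\mathbb{E}\xi^2=2$.*

*Proof.* Let $B(y):=y/(1-e^{-y})=\frac y2+\frac y2\coth\frac y2$, with $B(0)=1$. This function is smooth. It is convex because $(s\coth s)''=2(s\coth s-1)/\sinh^2s\ge0$.

Its tangents at points $y\ge0$ have nonnegative slope, since $B'(0)=\frac12$. They have nonnegative intercept, since $B(y)/y$ decreases for $y>0$. Therefore
$$\psi(t):=\sqrt{B(t^2)}$$
is a supremum of functions $\sqrt{c_0+c_1t^2}$ with $c_0,c_1\ge0$, and so it is convex. It is also smooth and even, and $\psi(t)-|t|\to0$ as $|t|\to\infty$.

Hence $(1+\psi')/2$ is the distribution function of a symmetric random variable $a$. Integrating twice gives
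$$\mathbb{E}(t-a)_+=\frac{t+\psi(t)}2,\qquad\mathbb{E}(t-a)_+^2=\int_{-\infty}^t(s+\psi(s))\,ds.$$

The odd function $w(t):=t/\psi(t)$ satisfies $w^2=1-e^{-t^2}$, and thus $w'=\psi\,(1-w^2)$. It increases from $-1$ to $1$. Let ξ have the distribution function $(1+w)/2$. Then $-\ln\mathbb{P}(\xi\ge t)$ vanishes at $-\infty$ and has the derivative
$$\frac{w'}{1-w}=\psi\,(1+w)=\psi+t.$$
This proves the first identity in (5). The second follows by symmetry.

Setting $t=0$ gives $\mathbb{E}a^2=2\ln2$. Take $a$ and ξ independent, and let $U$ be uniform on $(0,1)$. Then (5) yields $\mathbb{E}(\xi-a)^2=\mathbb{E}[-\ln U-\ln(1-U)]=2$. □

For a finite set $Q$ and $0\le r'<r$ we use the $C^2$ function
$$f_{Q,r'}(x):=c\prod_{q\in Q}\left(\|x-q\|^2-r'^2\right)_+^3,\qquad c:=2\varepsilon\,(r^2-r'^2)^{-3|Q|}.$$
It vanishes exactly at the points within $r'$ of $Q$, and it exceeds ε at distance at least $r$ from $Q$. If $Q\subset X^0$, it therefore has $N_r\le|Q|$. It is convex if $|Q|=1$.

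We can now show that the constants 8 and 2 in Theorem 3.3 are best possible.

**Theorem 3.6.** *For every $\eta\in(0,1)$ there is a constant $C$ such that the following holds for all $n\ge C$ and all $\varepsilon,\delta,r>0$ with $\kappa=\delta/r\ge C$.*

*(i) There are a box $X^0$ and a convex $f\in C^2$ with $N_r=1$ for which every δ-resolving subdivision has at least $\exp\left((8-\eta)\,n\ln\kappa/\kappa^2\right)$ boxes.*

*(ii) There are a box $X^0$ and an $f\in C^2$ with $N_r\le C$ on which every box method, run with an exact solver, makes at least $\frac12\exp\left((2-\eta)\,n/\kappa^2\right)$ calls.*

*Proof.* (i) Put $\zeta:=\eta/16$ and
$$s:=\frac\delta{2\sqrt{(1-\zeta)n}},\qquad y:=\frac{r^2}{s^2}=\frac{4(1-\zeta)n}{\kappa^2},\qquad k:=\lceil y\rceil,\qquad h:=\lceil\zeta n\rceil.$$
For large $C$ we have $k\le h/e$. Let $X^0:=[-\delta,\delta]^n$, $r':=s\sqrt{k-1}<r$ and $f:=f_{\{0\},r'}$.

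Apply Lemma 3.4 with $I=[-s,s]$. A box as in that lemma contains a point of norm at most $r'$, which is a global minimizer. More than $(1-\zeta)n$ of its edges have length at least $2s$, so its width exceeds δ. A δ-resolving subdivision has no such box. Its size is therefore at least
$$\binom hk\ge\left(\frac hk\right)^k\ge\left(\frac hy\right)^y\ge\left(\frac{\zeta\kappa^2}4\right)^{4(1-\zeta)n/\kappa^2}.$$
Here we used that $(h/x)^x$ increases on $(0,h/e]$. For large κ this implies the claim.

(ii) *The instance.* Fix a small $\zeta>0$, and take $a$ and ξ from Lemma 3.5. Divide $\mathbb{R}$ into $M$ intervals, each containing $a$ with probability $1/M$. Let $c_0,\dots,c_{M-1}$ be the conditional means of $a$ on these intervals, and let $\bar a$ be uniform on these values.

The quantile function of $\bar a$ consists of the averages of the quantile function of $a$ over $M$ equal intervals. So $\mathbb{E}\bar a^2\to\mathbb{E}a^2$ as $M\to\infty$, and we can fix $M$ with $\mathbb{E}\bar a^2+\mathbb{E}\xi^2>2-\zeta$. By Jensen's inequality, the left-hand sides in (5) do not increase when $a$ is replaced by $\bar a$.

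Define $Q:=\{q^0,\dots,q^{M-1}\}$ by $q^j_i:=c_{(i+j)\bmod M}$. After scaling we may assume $\delta+r=\sqrt{(2-\zeta)n}$. Put
$$X^0:=[-\sqrt{2n},\sqrt{2n}]^n,\qquad r':=(1-\zeta)r,\qquad f:=f_{Q,r'}.$$
For large $n$ we have $Q\subset X^0$, and hence $N_r\le M$.

Let $z$ have independent coordinates distributed as ξ. By the law of large numbers and Chebyshev's inequality,
$$\frac{\|z\|^2}n\to\mathbb{E}\xi^2<2,\qquad\frac{\|z-q^j\|^2}n\to\mathbb{E}\xi^2+\mathbb{E}\bar a^2>2-\zeta$$
in probability as $n\to\infty$. Thus $z$ lies in
$$Z:=\{x\in X^0\mid\operatorname{dist}(x,Q)>\delta+r\}$$
with probability at least $\frac12$, once $n$ exceeds a bound depending only on ζ.

*Each box without a minimizer is unlikely.* Let $X=[l,u]$ satisfy $\min_Xf>0$. Then $\operatorname{dist}(q^j,X)>r'$ for all $j$. Averaging over $j$ gives
$$
\begin{aligned}
r'^2&<\sum_{i=1}^n\left(\mathbb{E}(l_i-\bar a)_+^2+\mathbb{E}(\bar a-u_i)_+^2\right)\\
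&\le-\sum_{i=1}^n\ln\big(\mathbb{P}(\xi\ge l_i)\,\mathbb{P}(\xi\le u_i)\big)\le-\ln\mathbb{P}(z\in X).
\end{aligned}
$$
The last step uses $p+p'-1\le pp'$ for $p,p'\in[0,1]$. Hence $\mathbb{P}(z\in X)\le e^{-r'^2}$.

*These boxes must cover $Z$.* Run a box method on $f$ with an exact solver, and let $A$ be its output. Suppose that some $\hat z\in Z$ lies in none of the called boxes with positive minimum. These are finitely many closed sets. So there is a smooth function $\chi:\mathbb{R}^n\to[0,1]$ that vanishes on them and has $\chi(\hat z)=1$.

All answers of the solver remain exact for $\tilde f:=(1-\chi)f\ge0$. With these answers the method returns the same set $A$ for $\tilde f$. The points of $A$ are ε-minimal for $f$, so they lie within $r$ of $Q$. Their distance from $\hat z$ therefore exceeds δ. But $\hat z$ is a global minimizer of $\tilde f$, a contradiction.

It follows that there are at least $\frac12e^{r'^2}$ calls. For small ζ and large κ,
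$$r'^2=\frac{(1-\zeta)^2(2-\zeta)\,n}{(\kappa+1)^2}\ge(2-\eta)\frac n{\kappa^2}.\qquad\square$$

**Corollary 3.7.** *Let $\kappa=\kappa(n)$ be at least a sufficiently large absolute constant. A worst-case number of calls polynomial in $n$ and $N_r$ is attainable by subdivision methods if and only if $\kappa=\Omega(\sqrt n)$. It is attainable by box methods if and only if $\kappa=\Omega(\sqrt{n/\ln n})$.*

*Proof.* By Theorems 3.3 and 3.6 with $\eta=\frac12$, the respective conditions are $n\ln\kappa/\kappa^2=O(\ln n)$ and $n/\kappa^2=O(\ln n)$. The first holds if $\kappa=\Omega(\sqrt n)$. Conversely, it forces $\kappa\ge n^{1/4}$ for large $n$, and then $n/\kappa^2=O(1)$. □

### 3.3 Comparison with the modified αBB method

The method of [9] bisects a longest edge at its midpoint. The following example shows that this rule is far from the optimum for subdivision methods.

**Example 3.8.** Let $X^0=[0,1]^n$, $\delta\le\sqrt n/4$ and $\kappa\ge1$.

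(a) Let $f$ be the squared distance to the midpoint of $X^0$, and let $\varepsilon\le r^2$, so that $N_r=1$. Every box obtained by fewer than $n$ bisections contains the minimizer and has width greater than δ. The method takes at least $2^n-1$ iterations.

(b) A random position of the solution set does not close the gap. Let $f=f_{\{q\},r/2}$ with $q$ uniform in $X^0$. Let $s\le\frac12$ be the power of 2 with $\delta<s\sqrt n\le2\delta$, and put $\theta:=(4\kappa)^{-2/3}$.

Each coordinate of $q$ is within $\theta s$ of a multiple of $s$ in $(0,1)$ with probability $2\theta(1-s)\ge\theta$. A binomial distribution with parameters $n$ and θ has a median of at least $k:=\lfloor\theta n\rfloor$. So, with probability at least $\frac12$, there are $k$ such coordinates.

Rounding these $k$ coordinates moves $q$ by at most $\sqrt k\,\theta s\le r/2$. The resulting minimizer lies in $2^k$ dyadic cubes of side $s$, and each of them must be bisected. The method then takes at least $2^{\lfloor n(4\kappa)^{-2/3}\rfloor}$ iterations. For $\kappa=\sqrt n$ this is $2^{\Omega(n^{2/3})}$, whereas variant (S) solves polynomially many convex subproblems.

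## 4 An application to robot design

In [9, Section 4] the objective is $f(x)=\|g(x)-P\|^2$. Here $P\in\mathbb{R}^3$ is a target, and $g(x)$ is the position of the tip of a serial arm with joint angles and section lengths $x$. We can write
$$g(x)=T_1(x_1)\circ\dots\circ T_n(x_n)(p)$$
with rigid motions $T_i(x_i)$ and a fixed point $p$.

For this problem a solver call can be carried out by standard dynamic programming along the chain; compare the workspace computation in [8]. Let $D\ge1$ bound the edge lengths of $X^0$ and the norms of $P$ and of all points $T_i(x_i)\circ\dots\circ T_n(x_n)(p)$. Let it also bound the Lipschitz constant of each such point with respect to $x_i$.

Put $\Delta:=\varepsilon/(24nD)$, and discretize each edge of the given box with spacing at most $\Delta/D$. For $i=n,\dots,1$, extend all stored partial settings by all grid values of $x_i$. Then keep one setting for each occupied cube of a grid of side Δ in $\mathbb{R}^3$. Since the $T_i$ are isometries, each stage adds at most $3\Delta$ to the position error. The best final setting is therefore optimal up to $4D\cdot3n\Delta=\varepsilon/2$, and we may return its value minus $\varepsilon/2$ as the lower bound.

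Each call thus costs a number of operations polynomial in $n$, $D$ and $1/\varepsilon$. The threshold $\sqrt n$ for subdivision methods occurs even for a very simple arm.

**Example 4.1.** Let $n\ge2$, $r\le\delta\le1$ and $\varepsilon\le r^2/4$. Consider a straight telescopic arm with $n$ sections of lengths $1+x_j$, where $x\in X^0=[0,1]^n$. For $P=(0,n+r/2,0)^\top$ we obtain
$$f(x)=\left(x_1+\dots+x_n-\tfrac r2\right)^2.$$
Every ε-minimal point satisfies $\|x\|\le\sum_jx_j\le r$, so $N_r=1$.

Apply Lemma 3.4 with
$$I=[0,s],\qquad s=\delta\sqrt{2/n},\qquad h=\lceil n/2\rceil,\qquad k=\left\lceil\frac r{2s}\right\rceil=\left\lceil\frac{\sqrt{n/8}}{\kappa}\right\rceil.$$
A set $J$ as in that lemma has more than $n/2$ factors equal to $I$, so its width exceeds δ. On $J$, the sum of the coordinates takes a value at most $(k-1)s<r/2$ and a value greater than $ns/2\ge r/2$. Hence $J$ contains a global minimizer.

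Since $k\le\sqrt n$, every δ-resolving subdivision has at least
$$\binom hk\ge\left(\frac{\sqrt n}2\right)^k$$
boxes. This is superpolynomial in $n$ whenever $\kappa=o(\sqrt n)$. By Theorem 3.3(ii), overlapping boxes solve the same instance with polynomially many calls down to $\kappa=\sqrt{n/\ln n}$.

## 5 Outlook

Our bounds count subproblems. For general non-convex objectives, a single subproblem can still be exponentially expensive. The constants and the degree in $N_r$ in Theorem 3.3 are large, and we make no claim about the practical performance of Algorithm 1. It would be useful to know whether the exponents 8 and 2 are compatible with a nearly linear dependence on $N_r$.

The lower bound in Theorem 3.6(ii) concerns methods that must be correct for all $C^2$ objectives and that learn about $f$ only from the solver. It leaves open what can be gained from a known convexification parameter α or from subproblems on sets other than boxes. For subdivision methods, Theorem 3.6(i) shows that knowing α does not improve the worst-case exponent, since its instance has $\alpha=0$.
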